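# A SHARP THRESHOLD FOR THE CHOLESKY COST OF CONIC FORMULATIONS OF TOTAL VARIATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldfarb and Yin formulated total variation (TV) restoration of an $n\times n$ image as a second-order cone program whose normal matrix can be factorized with $O(n^3)$ multiplications and $O(n^2\log n)$ storage. We determine how far a change of formulation can reduce these costs. We allow arbitrary convex cones and any number of auxiliary variables, require one variable per pixel, and measure cost by the usual structural counts for sparse Cholesky factorization. Both orders are optimal among all primal and dual formulations of this kind, even those that only approximate TV within a fixed factor $D<2$. The number 2 is sharp: an explicit second-order cone program approximates TV within a factor 2 and needs $O(n^2)$ multiplications and storage. Moreover, the longest column of the Cholesky factor has length at least a constant times $n$ for each fixed $D<2$, but can be made polylogarithmic in $n$ for each fixed $D>2$.

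**Key words.** total variation, second-order cone programming, nested dissection, extended formulations, treewidth, lower bounds.

**AMS subject classifications.** 68U10, 65F50, 90C25, 90C51.

## 1. Introduction.

The model of Rudin, Osher and Fatemi (ROF) [15] restores a noisy image $f$ by solving

$$\min\ TV(u)\quad\text{s.t.}\quad \|u-f\|\le\sigma. \tag{1.1}$$

Goldfarb and Yin [9] wrote (1.1) as a second-order cone program (SOCP) and solved it by an interior-point method. The main cost of an iteration is a sparse Cholesky factorization. With nested dissection [8], they obtained $943n^3/84+O(n^2\log n)$ multiplications and $(31/4)n^2\log_2n+O(n^2)$ storage. They reported similar costs for a dual formulation and noted that there are many others. This raises the question of whether some formulation is substantially cheaper, particularly if it need only approximate the total variation.

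The classical lower bounds [8, 10, 11] do not answer this question. They concern all orderings of a given graph, whereas a new formulation has a new graph. Faenza, Muñoz and Pokutta [7] proved treewidth lower bounds for all formulations of certain 0/1 sets. Their bounds are deduced from large extension complexity, and TV has a formulation of linear size.

We show that the cost changes abruptly at approximation factor 2. The table gives the best cost over all formulations with one variable per pixel (Definition 2.1) and all orderings. The factor $D$ is fixed, and the *front* is the length of the longest column of the Cholesky factor.

| factor | multiplications | storage | front |
|---|---|---|---|
| $1\le D<2$ | $\Theta(n^3)$ | $\Theta(n^2\log n)$ | $\Theta(n)$ |
| $D=2$ | $\Theta(n^2)$ | $\Theta(n^2)$ | $O(n^{3/5})$ |
| $D>2$ | $\Theta(n^2)$ | $\Theta(n^2)$ | $O(\log^{12}n)$ |

The upper bounds in the first row come from the formulation in [9]. In the last row, the front bound uses a different formulation from the other two entries. These results concern conventional sparse Cholesky factorization. They do not bound the number of interior-point iterations or the cost of other linear solvers.

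Our lower bound combines an exchange argument, familiar from communication complexity, with the Borsuk–Ulam theorem, used much as in the theory of nonlinear widths [6]. Our constructions are most closely related to the approximation of the cuts of a network by a tree [12, 14], which for the grid gives a factor of order $\log n$. The use of a few connections across each separator recalls the portals of Arora [2]. The rerouting in section 5 adapts the idea of flattening a Lipschitz function on a thin set with almost no increase in its Lipschitz constant [1, 3].

Section 2 defines formulations and their cost. Section 3 proves the lower bounds. Section 4 gives the SOCP with factor 2 and linear cost, and section 5 gives the SOCP with polylogarithmic front. Section 6 draws a consequence for anisotropic TV and graph cuts. One construction used in section 5 is deferred to the Appendix.

## 2. Notation and Preliminaries.

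Let $\Omega=\{1,\dots,n\}^2$. We draw the pixel $p=(i,j)$ as the square $[i-1,i]\times[j-1,j]$. An *edge* is a pair of pixels with a common side, and it *crosses* that side. For $u\in\mathbb R^\Omega$ let $\partial_ku(p)=u(p+e_k)-u(p)$, or $0$ if $p+e_k\notin\Omega$. As in [9],

$$TV(u)=\sum_{p\in\Omega}\|\nabla u(p)\|,\qquad \nabla u=(\partial_1u,\partial_2u),$$

with the Euclidean norm. A *field* is a map $z:\Omega\to\mathbb R^2$. We write $\|z\|_\infty=\max_p\|z(p)\|$ and define the divergence by $\langle z,\nabla u\rangle=-\langle\operatorname{div}z,u\rangle$. From now on, constants in $O(\cdot)$ are absolute.

**Definition 2.1.** *A formulation is a conic program*

$$\Phi(u)=\inf\{c^\top x:\ A_1x_1+\dots+A_rx_r+Bu=b,\ \ x_i\in\mathcal K_i\}, \tag{2.1}$$

*where $u\in\mathbb R^\Omega$ and the $\mathcal K_i$ are arbitrary finite-dimensional convex cones. It has distortion at most $D$ if, for some finite $C_0$,*

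$$TV(u)-C_0\le F(u)\le D\,TV(u)+C_0\qquad\text{for all }u\in\mathbb R^\Omega, \tag{2.2}$$

*where either $F=\Phi$ (the primal case) or $F(u)=\sup_v\{\langle u,v\rangle-\Phi(v)\}$ (the dual case).*

The constant $C_0$ may depend on the formulation. Allowing it strengthens the lower bound. For example, the optimal value of (1.1), as a function of $f$, satisfies (2.2) with $D=1$. Our constructions have $C_0=0$.

The *dependency graph* $G$ has one node for each equality constraint, or *row*, of (2.1). Call each block $x_i$ and each pixel variable $u(p)$ an *item*. Two rows are adjacent if they both involve the same item. This is the pattern of the normal matrix when the data term contributes a diagonal matrix on the pixel variables.

In [9], a large second-order cone is handled by factorizing only its diagonal contribution and then making a low-rank update. To allow the same device inside (2.1), we let some second-order cones be declared *split*. Each coordinate of a split cone is a separate item.

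After the data term is set aside, programs (3.2) and (3.16) of [9] are a primal and a dual formulation of distortion 1.

Fix an ordering of the rows. Let $d_v$ be the number of later neighbors of $v$ in the filled graph, so numerical cancellation is ignored. Following [9], the *storage* is $\sum_v(d_v+1)$ and the number of *multiplications* is $\sum_vd_v(d_v+3)/2$. The *front* is $\max_v(d_v+1)$.

Finite distortion forces both sums to be at least of order $n^2$. Indeed, $\ker B$ contains only constant images, so $B$ has at least $n^2-1$ nonzero rows. If these rows met several components of $G$, then $F$ would be a sum of functions of two complementary nonempty sets of pixels. This is impossible, because $F$ is bounded on constant images, while it tends to $+\infty$ along multiples of the indicator of either set. Hence $G$ has at least $n^2-2$ edges.

## 3. Lower Bounds.

**Theorem 3.1.** *There is an absolute constant $c_1>0$ with the following property. Let $0<\varepsilon\le1$ and $n\ge1/(c_1\varepsilon^2)$. Consider a primal or dual formulation with distortion at most $2-\varepsilon$ and at most $c_1\varepsilon^2n$ split cones. For every ordering,*

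$$\text{front}\ge c_1\varepsilon^2n,\qquad \text{storage}\ge c_1\varepsilon^4n^2\log(\varepsilon^2n),\qquad \text{multiplications}\ge c_1\varepsilon^6n^3 .$$

The restriction on split cones is mild. With more of them, keeping one dense update vector per cone would already take storage of order $\varepsilon^2n^3$.

Throughout this section $D=2-\varepsilon$, and $\nu$ is the number of split cones.

### 3.1. Exchanging Solutions.

For $S\subset\Omega$, let $R_Su$ equal $u$ on $S$ and $-u$ elsewhere.

**Lemma 3.2.** *Color the items black and white. Let $S$ be the set of black pixels, and suppose that $k$ rows involve items of both colors. If $V$ is a subspace of $\mathbb R^\Omega$ such that*

$$TV(R_Su)>D\,TV(u)\qquad\text{for all nonzero }u\in V, \tag{3.1}$$

*then $\dim V\le k+2\nu$.*

*Proof.* To each feasible point of (2.1) associate a vector $y\in\mathbb R^{k+2\nu}$. It lists the contribution of the black items to each of the $k$ shared rows. For each split cone $\{x^0\ge\|\bar x\|\}$, it also lists $x^0$ and the norm of the black part of $\bar x$. If two feasible points have the same $y$, then exchanging their white items produces two feasible points with the same total cost.

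Suppose that $\dim V>k+2\nu$, and consider first the primal case. On the sphere of radius $\tau$ in $V$ there is a continuous map $u\mapsto x(u)$ such that $(x(u),u)$ is feasible and

$$c^\top x(u)\le D\,TV(u)+C_0+1 .$$

To obtain it, finely triangulate a cube in $V$ containing the sphere, choose nearly optimal solutions at the vertices, and interpolate linearly.

The Borsuk–Ulam theorem states that a continuous map from a sphere in a space of dimension greater than $j$ to $\mathbb R^j$ takes equal values at some pair of antipodal points. Thus some $u$ and $-u$ have the same $y$. The exchange gives feasible points with pixel variables $R_Su$ and $-R_Su$. Adding their costs and using (2.2), we obtain

$$TV(R_Su)\le D\,TV(u)+2C_0+1. \tag{3.2}$$

By (3.1) and compactness, $TV(R_Su)-D\,TV(u)$ is at least a positive constant times $\tau$. This contradicts (3.2) for large $\tau$.

In the dual case, use the sphere of radius $\tau$ in $R_SV$. For each $w$ on it there is a feasible $(x,v)$ with

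$$\langle w,v\rangle-c^\top x>TV(w)-C_0-1 .$$

This condition is open in $w$ and convex in $(x,v)$, so a partition of unity gives a continuous choice. Take antipodal points $w,-w$ with the same $y$, and make the exchange. The objective values of the two new points, evaluated at $R_Sw$ and $-R_Sw$, have the same sum as the old ones. Hence $TV(w)\le D\,TV(R_Sw)+2C_0+1$. This is (3.2) with $u=R_Sw$. ∎

### 3.2. Test Images.

The factor 2 has a simple source. The indicator of a thin strip around a boundary arc of $S$ of length $\ell$ has variation about $2\ell$. Changing its sign on one side of the arc adds another $2\ell$. We now make this precise for an arbitrary set $S$.

Let $\ell=\lceil C\varepsilon^{-2}\rceil$, where $C$ is a large absolute constant, and let $m=2000\ell$. A *window* is an $m\times m$ square of pixels. It is *mixed* if it has at least $m^2/100$ pixels of each color.

**Lemma 3.3.** *Every mixed window $W$ supports an image $u$ that vanishes on the outermost ring of pixels of $W$ and satisfies $TV(R_Su)>D\,TV(u)$.*

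*Proof.* Color the pixels outside $\Omega$ white. Whenever a pixel differs in color from both its right and its upper neighbor, reverse the color of its upper right triangular half. The boundary of the resulting black polygonal set has one segment for each pixel $p$ with $\nabla1_S(p)\ne0$, and that segment has length exactly $\|\nabla1_S(p)\|$. The segments form a plane graph with even degrees. Decompose it into edge-disjoint simple cycles.

If $u\ge0$, then $\|\nabla R_Su(p)\|\ge\|\nabla u(p)\|$ at every pixel. Let $\Pi$ be the set of pixels $p$ such that $u=1$ at $p$, $p+e_1$ and $p+e_2$. Then

$$TV(R_Su)\ge TV(u)+2\sum_{p\in\Pi}\|\nabla1_S(p)\|. \tag{3.3}$$

Let $W'$ be $W$ with its $2\ell$ outer rings removed.

*Case 1: the segments of the pixels of $W$ outside its two outer rings have total length at least $2m$.* Let $u$ be the indicator of $W$ with its outermost ring removed. Then $0<TV(u)\le4m$, and (3.3) gives $TV(R_Su)\ge2\,TV(u)$.

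*Case 2: a cycle of length at least $\ell$ meets $W'$.* Take an arc of this cycle that meets $W'$, consists of whole segments, and has length between $\ell$ and $\ell+2$. Its convex hull $K$ has perimeter at most $2\ell+4$. Fix a smooth nonincreasing function $\theta$ equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Let $u$ be the restriction to the lattice of

$$\tilde u(a)=\theta\big(\operatorname{dist}(a,K)/\sqrt\ell\,\big).$$

It has the required support.

The level curves of $\tilde u$ have length at most $2\ell+4+4\pi\sqrt\ell$. By the coarea formula, this also bounds $\int\|\nabla\tilde u\|$. Since $K$ is convex, the gradient of $\tilde u$ is $O(1/\ell)$-Lipschitz. It vanishes on and near all but $O(\ell^{3/2})$ pixels. Therefore $TV(u)\le2\ell+O(\sqrt\ell)$, and (3.3) gives

$$\frac{TV(R_Su)}{TV(u)}\ge1+\frac{2\ell}{2\ell+O(\sqrt\ell)}>2-\varepsilon .$$

Suppose that neither case holds. Then the cycles meeting $W'$ each have length less than $\ell$, and their total length is less than $2m$. By the isoperimetric inequality they enclose a total area of at most $\ell m$. The color of a point is determined by the parity of the number of cycles enclosing it, so the rest of $W'$ has a single color.

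Every pixel kept its original color on at least half of its area. The other color therefore has at most $2\ell m$ pixels in $W'$, and at most $10\ell m=m^2/200$ pixels in $W$. This contradicts the assumption that $W$ is mixed. ∎

Put $\kappa=1/(200m)$, which is of order $\varepsilon^2$. Call a square of pixels *balanced* if each color occupies at least $1/20$ of it.

**Lemma 3.4.** *A balanced square of side $s\ge100m$ contains at least $\kappa s$ disjoint mixed windows.*

*Proof.* Let $g=\lfloor s/m\rfloor$. Divide a subsquare of side $gm$ into $g$ horizontal strips of width $m$, and also into $g$ vertical strips. Sliding a window by one pixel changes its number of black pixels by at most $m$. Thus, in a strip with no mixed window, all windows have the same dominant color.

If at least $g/100\ge\kappa s$ parallel strips contain a mixed window, we are done. Otherwise some vertical strip contains none, and we may suppose that it is dominantly white. Every horizontal strip with no mixed window shares a window with it, so is also dominantly white.

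The black fraction of the square is then at most $1/100+1/100+2/100$. The three terms account for these horizontal strips, the remaining horizontal strips, and the margin. The sum is less than $1/20$, a contradiction. ∎

### 3.3. Proof of Theorem 3.1.

Fix an integer $s$ with $100m\le s\le n$, and put

$$t=\kappa s/12,\qquad X_s=\{v:\ d_v+1>t\}.$$

We claim that

$$|X_s|\ge\frac{\kappa n^2}{100\,s}. \tag{3.4}$$

The filled graph is chordal. After $X_s$ is deleted it is still chordal, and its cliques have at most $t$ nodes. Hence $G-X_s$ has a tree decomposition whose bags have at most $t$ nodes (see [4]).

The rows outside $X_s$ that involve a given item form a clique, so they lie in one bag. Attach each item as a leaf to such a bag, and duplicate bags until the tree has maximum degree three. For each tree edge, at most $t$ rows outside $X_s$ involve items on both sides of it.

Choose $N=\lfloor n/s\rfloor^2$ disjoint squares of side $s$. For each square, some tree edge has at most $2/3$ of that square's pixels on either side. Delete one such edge for each square. Color the components of the tree independently and uniformly black or white. At most $|X_s|+Nt$ rows involve both colors.

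The components divide a given square into fractions $\alpha_i\le2/3$. The difference $Z$ between its black and white fractions satisfies $\mathbb EZ^2=\sum\alpha_i^2\le2/3$. Thus $|Z|\le9/10$ with probability at least $1/6$, and in that event the square is balanced.

Some coloring therefore has at least $N/6$ balanced squares. Lemmas 3.3 and 3.4 give at least $\kappa sN/6$ test images in disjoint windows. Their gradients have disjoint supports, both before and after $R_S$ is applied, so their span satisfies (3.1). By Lemma 3.2,

$$|X_s|+2\nu\ge\frac{\kappa sN}{6}-Nt=\frac{\kappa sN}{12}\ge\frac{\kappa n^2}{48\,s}.$$

For small $c_1$ we have $\nu\le\kappa n/200$, and (3.4) follows.

Taking $s=n$ gives at least $\kappa n/100$ columns of length greater than $\kappa n/12$. This proves the bounds on the front and the multiplications. For the storage,

$$\sum_v(d_v+1)\ge\frac{\kappa}{12}\sum_{s=100m}^n|X_s|\ge\frac{\kappa^2n^2}{1200}\log\frac{n}{100m}.\qquad∎$$

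## 4. A Second-Order Cone Formulation with Linear Cost.

### 4.1. Formulation.

A *horizontal piece* $P$ of length $\ell$ is a run of $\ell$ consecutive pixels in a row. Put $P^+=P+e_2$. The edges between $P$ and $P^+$ are its *normal edges*, and the piece *lies along* the segment that they cross. Its *box* is the set of pixels $\bigcup_{|j|\le2\ell}(P+je_2)$. Vertical pieces are defined by exchanging the coordinates.

A family of pieces is *admissible* if its boxes lie in $\Omega$ and the sets $P\cup P^+$ are pairwise disjoint. Given such a family, introduce one scalar $\varphi_P$ for each piece. For each $p$ in a horizontal piece $P$, replace the term $\|\nabla u(p)\|$ of $TV(u)$ by

$$|\partial_1u(p)|+|u(p)-\varphi_P|+|u(p+e_2)-\varphi_P|. \tag{4.1}$$

Treat vertical pieces symmetrically. Let $\Phi(u)$ be the minimum of the resulting sum over all the $\varphi_P$.

This is an SOCP with cones of dimension two and three. Each difference $\partial_ku(p)$ that still occurs is a cone coordinate defined by one row, as in [9]. For each $p\in P\cup P^+$ we use a cone $\tau_p\ge|\xi_p|$ with cost $\tau_p$. We then require $u(p)-\xi_p$ to be constant on $P\cup P^+$, and this constant is $\varphi_P$. The requirement takes one row for each edge within $P$, one for each edge within $P^+$, and one for a single normal edge, called the *bridge*.

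We call the other normal edges *removed*, and all remaining edges of the grid *retained*. Each variable is located at a pixel. Each row involves only the two ends of a retained edge, and there are $O(1)$ rows per edge.

Write $\operatorname{osc}(u;P)=\min_{\beta\in\mathbb R}\sum_{p\in P}|u(p)-\beta|$, and define

$$\omega_P(u)=(\sqrt2-1)\sum_{p\in P}\|\nabla u(p)\|+\operatorname{osc}(u;P)+\operatorname{osc}(u;P^+).$$

Then

$$TV(u)\le\Phi(u)\le TV(u)+\sum_P\omega_P(u). \tag{4.2}$$

The first inequality is the triangle inequality. For the second, let $\beta$ and $\beta^+$ attain the two oscillations, and take $\varphi_P=(\beta+\beta^+)/2$. For real $a,a^+$,

$$\begin{aligned}|a-\varphi_P|+|a^+-\varphi_P|&=\max\{|a-a^+|,\ |a+a^+-2\varphi_P|\}\\&\le|a-a^+|+|a-\beta|+|a^+-\beta^+|.\end{aligned} \tag{4.3}$$

It remains to use $|\partial_1u|+|\partial_2u|\le\sqrt2\,\|\nabla u\|$.

The next lemma is a discrete trace inequality with constant exactly one.

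**Lemma 4.1.** *For every image $u$ and every piece $P$ whose box lies in $\Omega$, there is a field $z_P$ supported in that box such that $\|z_P\|_\infty\le1$ and $\omega_P(u)=\langle z_P,\nabla u\rangle$. Its divergence is supported on $P$ and the neighbors of $P$.*

*Proof.* Choose coordinates so that $P=\{(i,0):1\le i\le\ell\}$. By duality, $\operatorname{osc}(u;P)=\sum_ia_iu(i,0)$ for some numbers with $|a_i|\le1$ and $\sum a_i=0$. Put $H=2\ell$. The partial sums $\hat a_i=a_1+\dots+a_i$ satisfy $|\hat a_i|\le H/4$.

For an arbitrary image $v$, let $\mu_j=\sum_ia_iv(i,j)$. Then

$$\mu_j=-\sum_{i<\ell}\hat a_i\,\partial_1v(i,j),\qquad \mu_{j+1}-\mu_j=\sum_ia_i\,\partial_2v(i,j). \tag{4.4}$$

With $g_j=1-j^2/H^2$, telescoping gives

$$\mu_0=\sum_{j=1}^{H}g_j(\mu_{1-j}-\mu_{-j})+\sum_{j=0}^{H-1}(g_j-g_{j+1})\mu_{-j}.$$

Substituting (4.4), we obtain a field $z^-$ with $\mu_0=\langle z^-,\nabla v\rangle$ for all $v$. In particular, $\operatorname{div}z^-$ is supported on $P$.

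In row $-j$, where $1\le j\le H$, the vertical component of $z^-$ has absolute value at most $g_j$. The horizontal component has absolute value at most $(2j+1)/(4H)\le j/H$. The norm is therefore at most one, since

$$(1-j^2/H^2)^2+j^2/H^2\le1 .$$

In row 0 the norm is at most $1/(4H)\le1/8$.

Next, choose the $a_i$ to attain $\operatorname{osc}(u;P^+)$ instead, and use

$$\mu_1=\sum_{j=1}^H(g_{j-1}-g_j)\mu_j-\sum_{j=1}^{H-1}g_j(\mu_{j+1}-\mu_j).$$

The same estimate gives a field $z^+$ in rows $1,\dots,H$, with norm at most one and divergence supported on $P^+$.

Finally, let $z^0=(\sqrt2-1)\nabla u/\|\nabla u\|$ at the pixels of $P$ where $\nabla u\ne0$, and $z^0=0$ elsewhere. The field $z_P=z^-+z^0+z^+$ has the stated properties, because $\sqrt2-1+1/8<1$. ∎

By (4.2) and Lemma 4.1, every admissible family with pairwise disjoint boxes satisfies $TV\le\Phi\le2\,TV$.

### 4.2. Nested Dissection.

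For $U\subset\Omega$, let $b(U)$ be the number of retained edges leaving $U$. A *dissection* is a rooted tree of subsets of $\Omega$ with root $\Omega$. Each internal set is partitioned by its at most four children, and each leaf has $O(1)$ pixels.

**Lemma 4.2.** *Every dissection gives an ordering with front $O(1+\max_Ub(U))$, for which storage and multiplications are both $O\big(\sum_U(1+b(U))^3\big)$.*

*Proof.* Assign each row to the lowest set containing its pixels, and eliminate the sets in postorder. Consider a row assigned to $U$. A path from it through earlier rows stays among rows whose pixels lie in $U$. Its later neighbors in the filled graph are therefore assigned to $U$ or belong to retained edges leaving $U$.

If $U$ is internal, the number of all such rows is $O(\sum_{U'}b(U'))$, where $U'$ ranges over the children of $U$. If $U$ is a leaf, it is $O(1)$. This bounds both the number and the lengths of the columns assigned to $U$. ∎

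**Theorem 4.3.** *For every $n$ there is a primal SOCP formulation, with cones of dimension at most three and no split cones, such that $TV\le\Phi\le2\,TV$. It has an ordering with $O(n^2)$ multiplications, $O(n^2)$ storage and front $O(n^{3/5})$.*

*Proof.* Let $2^k\le n<2^{k+1}$. Draw horizontal and vertical lines at the coordinates $\lfloor tn/2^k\rfloor$, for $t=0,\dots,2^k$. The *rank* of a line is the largest power of two dividing $t$, with rank $2^k$ for $t=0$. Put $\ell(s)=\lceil s^{2/5}\rceil$. The *band* of a line of rank $s$ is the set of points within distance $3\ell(s)$ of it.

Cover each interior line of rank $s$ by consecutive pieces of length $\ell(s)$. Accept a piece if its box does not meet the band of any other line of rank at least $s$. Every box lies in the band of its own line, and the boundary lines have the highest rank. Hence the accepted boxes are disjoint and lie in $\Omega$, which gives $TV\le\Phi\le2\,TV$.

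For $s=1,2,4,\dots,2^k$, the lines of rank at least $s$ cut $\Omega$ into *$s$-cells*, whose sides have length between $s$ and $2s$. These cells form a dissection. For an $s$-cell $U$, let $\lambda(U)$ be the largest $\ell(s')$ such that a line of rank $s'\ge s$ passes within distance $7\ell(s')$ of $U$. We claim that

$$b(U)=O\big(s^{3/5}+\min\{s,\lambda(U)\}\big). \tag{4.5}$$

This is immediate if $7\lambda(U)\ge s$, so suppose otherwise. A rejected piece that meets a side of $U$ lies within distance $7\ell(s')$ of the line of rank $s'\ge s$ that caused its rejection. That line must bound $U$, and it cannot be the opposite side. The piece therefore lies within $7\lambda(U)$ of a corner. Every other retained edge leaving $U$ is a bridge, and there are $O(s/\ell(s))$ of these. This proves (4.5), and with it the bound on the front.

There are $O(n/s')$ lines of rank $s'$. With $\ell'=\ell(s')$, each passes within $7\ell'$ of $O(n(s+\ell')/s^2)$ of the $s$-cells. Summing over powers of two, we find

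$$\sum_U(1+b(U))^3=O(n^2)\Big(\sum_ss^{-1/5}+\sum_{s'}\frac1{s'}\sum_s\frac{(s+\ell')\min\{s,\ell'\}^3}{s^2}\Big).$$

The innermost summand is at most $2\ell's$ when $s\le\ell'$, and at most $2\ell'^3/s$ when $s>\ell'$. The innermost sum is thus $O(\ell'^2)=O(s'^{4/5})$. Both remaining series converge, and Lemma 4.2 completes the proof. ∎

To apply this formulation to (1.1), substitute $u=f-v$ and add the cone $\|v\|\le\sigma$, treated by a low-rank update as in [9]. The solution satisfies the noise constraint and has at most twice the optimal total variation. It need not be the ROF image.

## 5. A Formulation with Polylogarithmic Front.

**Theorem 5.1.** *For $0<\varepsilon\le1$ and $n\ge2$ there is a primal SOCP formulation, with $O(n^2)$ cones of dimension at most three and no split cones, such that $TV\le\Phi\le(2+\varepsilon)TV$. It has an ordering with front $O(\varepsilon^{-7}\log^{12}n)$.*

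We have not tried to optimize the exponents.

A small front calls for long pieces, whose boxes must themselves be dissected. The fields of Lemma 4.1 then overlap, and adding them directly could lose a constant at each level. We avoid this loss by using jagged separators, along which the earlier fields can be made small.

### 5.1. Jagged Separators.

Let $1/\delta$ be an integer and let $w$ be a multiple of $4/\delta$. A *tooth* of width $w$ is the following lattice path. It makes $4/\delta$ steps to the right, each of length $\delta w/4$, with an upward step of length $w/4$ between consecutive ones. It then drops vertically to its starting height.

A *jagged line* is a horizontal lattice line in which some intervals have been replaced by teeth, or the transpose of such a curve. Its length inside any axis-parallel square of side $s$ is $O(s/\delta)$. Indeed, a tooth of width $w$ has length at most $3w/\delta$. At most two teeth project only partly into the side of the square, and each contributes $O(s)$.

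**Lemma 5.2.** *There is an absolute constant $C_1$ such that the following holds for all integers $1/\delta\ge C_1$ and $m\ge2$. In the rectangle $W=[0,m]\times[-m,m]$ there is a path $\gamma$ from $(0,0)$ to $(m,0)$, made of segments of the axis and teeth of height at most $\delta m$. There is also a family of pieces along $\gamma$, with disjoint boxes contained in $W$, such that:*

*(a) Only $O(\delta^{-6}\log^2m)$ retained edges cross $\gamma$.*

*(b) Suppose that $\|z\|_\infty\le M$ and $\operatorname{div}z=0$ at every pixel of $W$. Then there is a field $z'$, equal to $z$ outside $W$, with*

$$\operatorname{div}z'=\operatorname{div}z,\qquad\|z'\|_\infty\le(1+C_1\delta)M,\qquad\|z'(p)\|\le C_1\delta M\ \text{ on the boxes}.$$

The path and the pieces do not depend on $z$. The proof is in the Appendix.

### 5.2. Proof of Theorem 5.1.

Put $\Lambda=\lceil\log_{4/3}n^2\rceil$ and $1/\delta=\lceil2C_1\Lambda/\varepsilon\rceil$. We may assume that $C_1\ge12$.

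*The dissection.* We split sets recursively, starting from $\Omega$. Let $s$ be the longer side of the bounding box of the current set $U$. If $s\le100$, then $U$ is a leaf. Otherwise suppose, by symmetry, that this side is vertical. Regard $U$ as a union of closed squares, and let $\rho(a)$ be the distance in the maximum norm from the point $a$ to the complement of $U$.

Choose an integer height $y$ in the middle third of the bounding box to minimize

$$N_y=\sum_{x\in\mathbb Z:\ (x,y)\in U}\frac1{1+\rho(x,y)}.$$

Scan the line at this height from left to right. If $\rho(x,y)<10$, advance by one. Otherwise put $m=\lfloor\rho(x,y)/2\rfloor$, place the path and pieces of Lemma 5.2 in $[x,x+m]\times[y-m,y+m]$, and advance by $m$.

These rectangles have disjoint interiors and lie at distance at least 5 from the complement of $U$. The result is a jagged line. The children of $U$ are its parts above and below that line.

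Each child has height at most $2s/3+\delta s\le3s/4$. The area of the bounding box therefore shrinks by a factor $3/4$ or better, and there are at most $\Lambda$ generations of splits.

Rectangles of the same generation have disjoint interiors. The two ends of a normal edge go to different children, so every later rectangle avoids all pixels within distance two of them. In particular, the family of all pieces is admissible.

*The front.* The boundary of $U$ is contained in four straight lines and at most $\Lambda$ jagged lines. For $1\le t\le s$, each of these curves passes within distance $t$ of $O(ts/\delta)$ lattice points of the bounding box. This follows from the length bound in section 5.1, since each curve is connected and unbounded.

Summing over dyadic values of $t$ gives $\sum_yN_y=O(\Lambda^2s/\delta)$. The chosen height therefore has $N_y=O(\Lambda^2/\delta)$.

Each step of the scan that starts in $U$ contributes at least an absolute constant to $N_y$. By Lemma 5.2(a), only $O(\Lambda^4\delta^{-7})$ retained edges join the two children. Summing over ancestors gives $b(U)=O(\Lambda^5\delta^{-7})$ for every set $U$. Lemma 4.2 now gives the stated front.

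*The distortion.* Fix $u$, and take the fields $z_P$ of Lemma 4.1. We construct fields $z_g$ such that

$$\operatorname{div}z_g=\sum_{P\text{ of generation}\,\le g}\operatorname{div}z_P,\qquad\|z_g\|_\infty\le M_g:=(1+C_1\delta)^g .$$

Start with $z_0=0$. The divergence of $z_g$ is supported on the earlier pieces and their neighbors, so it vanishes in every rectangle of generation $g+1$. Apply Lemma 5.2(b) to $z_g$ in each of these disjoint rectangles, and then add the fields $z_P$ of generation $g+1$.

Off the new boxes, the result has norm at most $M_{g+1}$. The new boxes are disjoint, so on them it has norm at most $1+C_1\delta M_g\le M_{g+1}$. This completes the induction, and

$$\sum_P\omega_P(u)=\langle z_\Lambda,\nabla u\rangle\le e^{\varepsilon/2}\,TV(u)\le(1+\varepsilon)TV(u). \tag{5.1}$$

The theorem follows from (4.2). ∎

## 6. Anisotropic Total Variation and Graph Cuts.

Let $TV_1(u)=\sum_p(|\partial_1u(p)|+|\partial_2u(p)|)$. Then $TV_1(1_S)$ is the number of grid edges leaving $S$. The construction of section 5 gives a cut sparsifier with Steiner vertices, in the sense of [5]. Here all grid vertices are terminals, and the quantity that is reduced is the treewidth.

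**Corollary 6.1.** *For $0<\varepsilon\le1$ and $n\ge2$ there is a graph $G'$ on a superset of $\Omega$, with $O(n^2)$ edges and treewidth $O(\varepsilon^{-7}\log^{12}n)$, with the following property. For every $S\subset\Omega$, a minimum cut of $G'$ separating $S$ from $\Omega\setminus S$ has between $TV_1(1_S)$ and $(2+\varepsilon)TV_1(1_S)$ edges.*

*Proof.* For each piece $P$ of section 5, delete its normal edges from the grid and join a new vertex to all of $P\cup P^+$. Given $u$, minimize the sum of the absolute differences along the edges of $G'$ over the values at the new vertices. The minimum is at least $TV_1(u)$. By (4.3) and (5.1), it is at most

$$TV_1(u)+(1+\varepsilon)TV(u)\le(2+\varepsilon)TV_1(u).$$

For $u=1_S$ it is attained at values in $\{0,1\}$, so it equals the minimum cut.

Expand each new vertex into a copy of the tree formed by the edges within $P$, the edges within $P^+$, and the bridge. The expanded graph has $G'$ as a minor. It has at most two vertices at each pixel, and it joins different pixels only along retained edges.

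For each set $U$ of the dissection, form a bag from the vertices at the ends of retained edges that leave $U$ or one of its children. If $U$ is a leaf, add all vertices in $U$. These bags form a tree decomposition of width $O(1+\max_Ub(U))$. ∎

We do not know the smallest possible front at distortion exactly 2.

## Appendix.

We prove Lemma 5.2. If $m<2\delta^{-6}$, take $\gamma$ straight, use no pieces, and set $z'=z$. Assume from now on that $m\ge2\delta^{-6}$.

**The path and the pieces.** Put $x_0=\delta^{-6}$. As long as $x_i\le m-\delta^{-6}$, let $w_i$ be the largest multiple of $4/\delta$ not exceeding $\delta^2\min\{x_i,m-x_i\}/2$. Set $x_{i+1}=x_i+w_i$ and $J_i=[x_i,x_{i+1}]$.

This produces $O(\delta^{-2}\log m)$ intervals. With $r_i=\operatorname{dist}(J_i,\{0,m\})$, they satisfy

$$r_i\ge\tfrac12\delta^{-6},\qquad\tfrac14\delta^{-4}\le w_i\le\delta^2r_i,\qquad\tfrac34\le w_{i+1}/w_i\le\tfrac43. \tag{A.1}$$

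Form $\gamma$ by replacing every interval except the first and the last by a tooth. The teeth have height at most $w_i/\delta\le\delta m$. The remaining straight parts have total length $O(\delta^{-6})$.

Along each straight segment of a tooth of width $w$, place disjoint pieces whose lengths are at most $\delta w/100$, and at most $1/100$ of their distance from the ends of the segment. Let the lengths grow geometrically from both ends until they reach the first bound. Then $O(\delta^{-2}+\log m)$ pieces cover all but $O(1)$ of the segment. A tooth has $O(1/\delta)$ segments, and each piece has one bridge. This proves (a).

A box extends at most three times the length of its piece from the segment. Boxes on two segments that meet at a corner lie in disjoint narrow sectors at that corner. Two nonadjacent tooth segments are at distance at least $\delta w/8$, where $w$ is the larger width of their teeth, while their boxes extend at most $3\delta w/100$ from them. Hence all boxes are disjoint, and they lie in $W$.

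**A horizontal coordinate that is nearly flat along the teeth.** Let $\pi(t)$ be the projection of $t$ onto $[-\delta,\delta]$. Let $h(t)$ be the projection of $(t-2\delta)/(1-4\delta)$ onto $[0,1]$. On $J_i\times\mathbb R$, write $\xi=(x-x_i)/w_i$ and $\eta=y/w_i$, and define

$$X(x,y)=x_i+w_i\,h\big(\xi-\pi(\xi-\delta\eta)\big).$$

Outside these strips put $X(x,y)=x$.

We have $X=x_i$ where $\xi\le\delta$, and $X=x_{i+1}$ where $\xi\ge1-\delta$. So $X$ is continuous. The argument of $h$ equals $\delta\eta$ where $|\xi-\delta\eta|\le\delta$, and equals $\xi\pm\delta$ elsewhere. Thus $X$ is $(1-4\delta)^{-1}$-Lipschitz on the plane, and its gradient has norm at most $2\delta$ where $|\xi-\delta\eta|<\delta$.

The rising part of the $i$th tooth satisfies $0\le\xi-\delta\eta\le\delta/4$, and its drop lies on $\xi=1$. Together with (A.1), this gives, almost everywhere,

$$\|\nabla X\|\le2\delta\quad\text{within distance }\delta w_i/4\text{ of the }i\text{th tooth}. \tag{A.2}$$

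These neighborhoods lie in the set

$$E=\bigcup_iJ_i\times[-2w_i/\delta,\ 2w_i/\delta].$$

**The stream function.** By scaling, assume that $M=1$. Since $\operatorname{div}z=0$ in $W$, there is a function $\psi$ on the lattice points of $W$ whose increments along the sides of pixels are the fluxes of $z$ across them:

$$z(p)=\big(\psi(p)-\psi(p-e_2),\ \psi(p-e_1)-\psi(p)\big). \tag{A.3}$$

Let $\nabla^-$ denote the vector of backward differences, so that $\|\nabla^-\psi\|\le1$. Let $W_t$ be the set of points of $W$ at distance at least $t$ from its boundary.

By *smoothing* we mean convolution with a fixed smooth probability density, scaled to be supported in the disc of radius $1/\delta$. Smoothing a 2-Lipschitz function changes it by $O(1/\delta)$ and gives second derivatives of size $O(\delta)$. After smoothing, the gradient and the backward differences therefore agree up to $O(\delta)$.

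Interpolate $\psi$ bilinearly and smooth it, obtaining $\bar\psi$ on $W_{2/\delta}$. Each vector $\nabla^-\bar\psi(a)$ is a convex combination of vectors $\nabla^-\psi(p)$. Hence $\bar\psi$ is $(1+O(\delta))$-Lipschitz.

**Rerouting.** Put $K=\delta^{-2}$, and define

$$\phi(a)=\bar\psi(X(a),0)\quad(a\in E),\qquad\phi(a)=\bar\psi(a)\quad(a\in W_{2/\delta}\setminus W_{2K}).$$

This function is $(1+O(\delta))$-Lipschitz on each of the two sets. Suppose that $a\in E$ lies over $J_i$ and that $a'$ lies in the second set. By (A.1), $\|a-a'\|\ge r_i/2$ and

$$\|(X(a),0)-a\|\le3w_i/\delta\le3\delta r_i\le6\delta\,\|a-a'\| .$$

So $\phi$ is $(1+O(\delta))$-Lipschitz on the union as well. By McShane's theorem [13], a real Lipschitz function on a subset of the plane extends to the plane with the same constant. Extend $\phi$ and smooth it, obtaining $\bar\phi$ with $\|\nabla^-\bar\phi\|\le1+O(\delta)$.

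Let $\chi$ be a $(1/K)$-Lipschitz function with values in $[0,1]$, equal to 1 on $W_{2K}$ and to 0 outside $W_K$. On the lattice points of $W$ put

$$\psi'=\chi\bar\phi+(1-\chi)\psi .$$

Within distance one of $W_K\setminus W_{2K}$ we have $|\bar\phi-\psi|=O(1/\delta)$. The discrete product rule therefore gives

$$\|\nabla^-\psi'\|\le1+O(\delta)+O\big(1/(K\delta)\big)=1+O(\delta).$$

Define $z'$ from $\psi'$ by (A.3) in $W$, and put $z'=z$ elsewhere. Since $\psi'-\psi$ vanishes near the boundary of $W$, the field $z'-z$ is divergence-free.

Finally, the boxes on the $i$th tooth lie within $3\delta w_i/100$ of it. By (A.1), their neighborhoods of radius $2+1/\delta$ lie in the region covered by (A.2). On the boxes we have $\psi'=\bar\phi$, and (A.2) gives $\|z'\|=O(\delta)$ there. This proves (b). ∎
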